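# Near-Optimal Weisfeiler–Leman Refinement with Arbitrary Quantifiers via Shifted Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaakkola et al. attached to every set $\mathcal Q$ of generalized quantifiers a variant $\mathcal Q$-WL of the Weisfeiler–Leman algorithm, and characterized it by a modal logic and a game. A round of $\mathcal Q$-WL ranges over all unions of label classes, so the resulting equivalence test takes exponential time. We strengthen the characterization with deterministic algorithms and lower bounds. Let $s$ be the number of nodes and edges. For every set of quantifiers of width one, monotone or not, a round takes time $\tilde O(s)$ and the unbounded game is decided in time $\tilde O(s^{3/2})$. For width $k\ge2$, both tasks take time $\tilde O(s^{2^k-1})$. The quantifiers are accessed through an oracle, and we prove that both tasks require $\Omega(s^{2^k-1})$ queries at every width, even with randomization.

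## 1 Introduction

The Weisfeiler–Leman algorithm (WL) has two attractive properties: its expressive power is described exactly by a logic and a game, and it runs in quasilinear time [4, 16]. Jaakkola, Janhunen, Kuusisto, Ortiz, Selin and Šimkus [10] extended the first property to arbitrary sets $\mathcal Q$ of generalized quantifiers. Their main theorem says that the algorithm $\mathcal Q$-WL, the modal logic $\mathrm{PL}(\mathcal Q)$ and a bisimulation game separate the same nodes. The second property does not carry over directly, because a round of $\mathcal Q$-WL evaluates the quantifiers on exponentially many sets. The authors give a condition for computability, but no time bound. Related work on games for generalized quantifiers, both earlier [7, 12] and later [8, 14], likewise concerns expressive power.

How much does an arbitrary quantifier really cost? The generic quasilinear algorithms for coalgebras [17, 18] do not answer this. After a class is cut in two, they inspect only the two halves and the union of the other classes, which is insufficient already for the majority quantifier (Example 1). The algorithm of Jacobs and Wißmann [11] has no such restriction, but it needs a routine for identifying equivalent neighbourhoods, and that routine is the difficulty here. Dynamic programming, as used for comparing weighted voting games [5], gives a polynomial bound, but takes quadratic time per round even at width one.

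In this paper, we show that at width one a round with arbitrary quantifiers costs only a polylogarithmic factor more than a round of ordinary WL. We compare two neighbourhoods by repeatedly intersecting a partition of two copies of $\mathbb Z$ with its own translates. A partition and its translate have the same entropy, so if intersecting them gains little entropy, they are almost equal. Their differences can then be listed quickly. For sets instead of partitions, this idea comes from work of Axiotis et al. on modular subset sum [1, 2]. We also use Hopcroft's smaller-half rule [9], and an encoding of partitions like that of Baker's parameterized matching [3].

Our bounds depend on a *dimension* $r$, the number of counts on which the quantifiers depend besides the degree. One can always take $r=2^k-1$ at width $k$, and the Rescher and Härtig quantifiers have $r=1$.

**In summary, this paper contributes the following** (Theorem 4 and Table 1).

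1. A deterministic algorithm for a round of $\mathcal Q$-WL that runs in time $\tilde O(s^r)$. For finite $\mathcal Q$ it also yields separating formulas of least modal depth.
2. Deterministic algorithms that decide the unbounded game
   - in time $\tilde O(s^{3/2})$ for $r=1$;
   - in time $\tilde O(s^r)$, the same bound as for a single round, for $r\geq2$.
3. A query lower bound showing that the exponent $r$ cannot be reduced.

| | One round | Unbounded game |
|---|---|---|
| Enumeration, following the definition in [10] | exponential | exponential |
| Direct dynamic programming | $\tilde O(s^{r+1})$ | $\tilde O(s^{r+2})$ |
| This paper, $r=1$ | $\tilde O(s)$ | $\tilde O(s^{3/2})$ |
| This paper, $r\ge2$ | $\tilde O(s^r)$ | $\tilde O(s^r)$ |
| This paper, lower bound | $\Omega(s^r)$ | $\Omega(s^r)$ |

*Table 1: Worst-case bounds. The second row results from computing each partition of Section 3.2 from scratch, in each of at most $s$ rounds.*

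## 2 Preliminaries

### 2.1 Logic

Fix a finite set $\Phi$ of proposition symbols. A **Kripke model** $\mathfrak M=(V,E,\ell)$ consists of a finite directed graph and a labeling $\ell\colon V\to\mathcal P(\Phi)$. With $N(v)$ denoting the set of out-neighbours of $v$, we put
$$n:=|V|,\qquad \delta(v):=|N(v)|+1,\qquad \Delta:=\max_v\delta(v),\qquad s:=\sum_v\delta(v)=|V|+|E|.$$
Two pointed models are compared inside their disjoint union, so we always consider two nodes of one model.

A **generalized quantifier of width $k$** is a class of structures $(D,P_1,\dots,P_k)$, with $P_i\subseteq D$, that is closed under isomorphism. Throughout, $\mathcal Q$ is a possibly infinite set of quantifiers of width $k$. Smaller widths are included by ignoring some of the relations. The logic $\mathrm{PL}(\mathcal Q)$ has the grammar
$$\varphi::=\bot\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\langle Q\rangle(\varphi_1,\dots,\varphi_k)\qquad(p\in\Phi,\ Q\in\mathcal Q).$$
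For $\bar X=(X_1,\dots,X_k)$ with $X_i\subseteq V$, let
$$N(v)[\bar X]:=(N(v),X_1\cap N(v),\dots,X_k\cap N(v)).$$
The formula $\langle Q\rangle(\varphi_1,\dots,\varphi_k)$ holds at $v$ if $N(v)[\bar X]\in Q$, where $X_i$ is the set of nodes satisfying $\varphi_i$. The **modal depth** of a formula is the nesting depth of its modalities.

The players of the game in [10] sometimes exchange roles. We use a game with fixed roles instead. It is a codensity game in the sense of [13], a format that goes back to [6]. In the **$\mathcal Q$-game**, a round from the position $(v,v')$ has three steps.

1. If $\ell(v)\neq\ell(v')$, then Player 1 wins.
2. Player 1 picks $Q\in\mathcal Q$ and $\bar X$ such that exactly one of $N(v)[\bar X]$ and $N(v')[\bar X]$ lies in $Q$.
3. Player 2 picks an index $i$ and nodes $u\in X_i$ and $u'\in V\setminus X_i$. The new position is $(u,u')$.

A player who cannot move loses. In the $d$-round game, Player 2 wins if $d$ rounds are completed and the last two nodes have the same label. For $d=\infty$, Player 2 wins every infinite play.

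### 2.2 Weisfeiler–Leman and Tests

Let $c\colon V\to\{1,\dots,n\}$ be a labeling. A **test** is a map $\alpha\colon\{1,\dots,n\}\to\{0,1\}^k$. It selects the sets $X_i=\{u\mid\alpha(c(u))_i=1\}$, and we write $N_\alpha(v)$ for the resulting structure $N(v)[\bar X]$. We put $u\approx_c v$ if $c(u)=c(v)$ and, for every test $\alpha$, the structures $N_\alpha(u)$ and $N_\alpha(v)$ belong to the same members of $\mathcal Q$.

The algorithm **$\mathcal Q$-WL** of [10] starts from a labeling $c_0$ with the same classes as $\ell$. A round turns $c_d$ into a labeling $c_{d+1}$ whose classes are those of $\approx_{c_d}$. The classes stop changing within $n$ rounds, and we put $c_\infty:=c_n$.

**Example 1.** Let $\mathcal Q=\{\exists,\mathrm{Maj}\}$, where $\exists$ requires $P\neq\varnothing$ and $\mathrm{Maj}$ requires $|P|>|D|/2$. We describe a neighbourhood by the multiplicities of its labels.

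The neighbourhoods $(1,1,\dots,1)$ and $(2,1,\dots,1)$ on $2j+1$ labels, where $j\ge1$, disagree precisely on the sets of $j+1$ labels that omit label $1$. Hence it is not enough to try small sets of labels and their complements.

The neighbourhoods $(1,1,1,1)$ and $(2,1,2,1)$ disagree only on $\{1,3\}$. Suppose that labels $1$ and $2$ have just been created by cutting a class in two. The neighbourhoods agreed before the cut, and they agree on all unions of $\{1\}$, $\{2\}$ and $\{3,4\}$. They must nevertheless be separated.

The characterization that we strengthen is the following. It is the main theorem of [10], with the $\mathcal Q$-game in place of the game used there. Appendix A contains a short proof.

**Proposition 2.** *For nodes $w,w'$ and $d\in\mathbb N\cup\{\infty\}$, the following conditions are equivalent.*

1. *Player 1 can force a win in the $d$-round $\mathcal Q$-game from $(w,w')$.*
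2. *Some $\mathrm{PL}(\mathcal Q)$-formula of modal depth at most $d$ separates $w$ and $w'$.*
3. *$c_d(w)\ne c_d(w')$.*

## 3 Method

We first specify how an algorithm accesses $\mathcal Q$, and then outline one round of refinement.

### 3.1 Presentations and profiles

Each element of a finite structure $A=(D,P_1,\dots,P_k)$ has a membership **pattern** in $\{0,1\}^k$. Given $r\ge1$ and $\lambda\colon\{0,1\}^k\to\mathbb Z^r$ with $\lambda(0,\dots,0)=0$, let $\lambda(A)$ be the sum of $\lambda$ over the patterns of all elements of $A$. A **presentation of $\mathcal Q$ of dimension $r$** consists of such a map $\lambda$ and a function $\pi\colon\mathbb N\times\mathbb Z^r\to\mathbb N$ such that, for finite $A$ and $B$,
$$A\text{ and }B\text{ belong to the same members of }\mathcal Q\iff\pi(|A|,\lambda(A))=\pi(|B|,\lambda(B)).$$

Every $\mathcal Q$ has a **standard presentation** of dimension $2^k-1$, in which $\lambda$ sends the non-zero patterns to distinct unit vectors. Indeed, $|A|$ and $\lambda(A)$ then determine $A$ up to isomorphism. Numbering the possible membership behaviours in order of first appearance, with structures listed by size, gives values $\pi(a,x)$ of $O(\log(a+2))$ bits.

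**Example 3.** At width one, $\lambda(A)=|P|$. For $\{\exists,\mathrm{Maj}\}$, the value $\pi(a,x)$ records whether $x>0$ and whether $x>a/2$. For the set of all counting quantifiers $\exists^{\ge j}$, we take $\pi(a,x)=|x|$. The Rescher quantifier ($|P_1|>|P_2|$) and the Härtig quantifier ($|P_1|=|P_2|$) have width two, but $\lambda(\varepsilon_1,\varepsilon_2)=\varepsilon_1-\varepsilon_2$ presents them in dimension one.

We work on a RAM with words of $O(\log s)$ bits. The data $k,r,\lambda$ are fixed, and $\pi$ is an oracle that returns one word at unit cost. If evaluating $\pi$ takes time $\tau$, our upper bounds grow by a factor of at most $\tau$. The notation $\tilde O$ hides polylogarithmic factors.

Given a labeling $c$, let $m_v(\gamma)$ be the number of out-neighbours of $v$ with label $\gamma$. The **profile** of $v$ is the following function on tests:
$$W_v(\alpha):=\pi\Bigl(|N(v)|,\ \sum_\gamma m_v(\gamma)\,\lambda(\alpha(\gamma))\Bigr).$$
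Thus $u\approx_c v$ if and only if $c(u)=c(v)$ and $W_u=W_v$.

Order the patterns with the zero pattern first. Order the tests lexicographically, with larger labels more significant. If $W_u\neq W_v$, their **first witness** is the least test on which they differ. It is zero on every label that does not occur in $N(u)\cup N(v)$, and we store it as the list of its non-zero entries. The values at the first witness determine the lexicographic order of the two profiles.

### 3.2 Refinement via shifted partitions

Profiles are exponentially long, so we sort the nodes by profile without writing any profile down.

**Step 1: Two tables.** To compare $u$ and $v$, we write the relevant values of $\pi(|N(u)|,\cdot)$ and $\pi(|N(v)|,\cdot)$ on two copies of $\mathbb Z$. We partition all positions by their value.

**Step 2: One label at a time.** Assigning a pattern to a label $\gamma$ shifts the first copy by a multiple of $m_u(\gamma)$ and the second by the same multiple of $m_v(\gamma)$. We replace the partition by the common refinement of its translates under these shifts. After all labels have been processed, $W_u=W_v$ holds exactly when the two origins are still in one class. Otherwise the history of the partition reveals the first witness.

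**Step 3: Sorting.** We insert the nodes into a search tree in order of increasing degree. Each comparison is then paid for by the node being inserted.

Each label in Step 2 shifts entire tables. The main point of the analysis is that all labels together can be processed in time nearly linear in the size of the two tables.

## 4 Deciding the Characterization for Arbitrary Quantifiers

We can now state the main result. By Proposition 2, computing $c_d$ decides all three of its conditions for all pairs of nodes at once.

**Theorem 4.** *Let $\mathcal Q$ be any set of generalized quantifiers of width $k$, given by a presentation of dimension $r$.*

1. *A round of $\mathcal Q$-WL, from any labeling, can be computed deterministically in time $\tilde O(\sum_v\delta(v)^r)\subseteq\tilde O(s^r)$. Hence $c_d$ is computable in time $\tilde O(ds^r)$ for $1\le d<\infty$. If $\mathcal Q$ is finite, $\pi$ returns the membership bits and $c_d(w)\neq c_d(w')$, the same time suffices to output a separating formula of least modal depth, with shared subformulas.*
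2. *The classes of $c_\infty$ can be computed deterministically in time $\tilde O(s\cdot\min\{\Delta,\sqrt s\})$ if $r=1$, and in time $\tilde O(s^2\Delta^{r-2})\subseteq\tilde O(s^r)$ if $r\ge2$.*

*Conversely:*

3. *For all $k$ and $1\le r\le2^k-1$ there is a map $\lambda$, the standard one if $r=2^k-1$, with the following property. Every randomized algorithm that decides $c_\infty(w)=c_\infty(w')$ for all oracles $\pi$, with error at most $1/3$, makes $\Omega(s^r)$ expected queries in the worst case. The same holds for computing one round from a given labeling. Both bounds hold even when $\mathcal Q$ consists of a single quantifier.*

*Proof sketch.* We encode a partition by linking consecutive elements of each class, and assign it an entropy-like potential. Refining a partition changes a number of links that is bounded by a constant times the gain in potential. Translation preserves the potential, so the same bound holds for the difference between a partition and each translate used in Step 2. A data structure for strings lists this difference in time nearly linear in its size, and the gains telescope. This yields the time bound in part 1.

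For part 2, we postpone work on nodes of high degree and charge each split to a node that becomes the least member of its class. Part 3 hides the answer in a single entry of $\pi$. The complete proof is in Appendix B. ∎

In particular, up to polylogarithmic factors, the complexity of a round at width $k$ is $s^{2^k-1}$ for every $k\geq 1$. For every $k\ge2$, this is also the complexity of the unbounded game.

The method extends beyond modal logic. For $\mathcal Q$ of width one, let $\mathrm{FO}^h(\mathcal Q)$ consist of the formulas built from atoms in the variables $x_1,\dots,x_h$ by Boolean connectives and quantifications $Qx_i\,\varphi$ with $Q\in\mathcal Q$. Games for first-order logics with generalized quantifiers are given in [12, 14]. We prove the following in Appendix C.

**Theorem 5.** *Fix $h\ge1$ and a finite relational vocabulary, and let $\mathcal Q$ have width one and be given by a standard presentation. Consider two structures, given by tables, whose sizes lie between $h+1$ and $n$, with an $h$-tuple in each. Equivalence of the tuples in $\mathrm{FO}^h(\mathcal Q)$ can be decided deterministically in time $\tilde O(n^{h+1})$. Equivalence up to quantifier depth $d\geq1$ can be decided in time $\tilde O(dn^h)$.*

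## 5 Conclusion

We turned the characterization of $\mathcal Q$-WL into an efficient decision procedure. The exponent of a round is now determined at every width, and that of the unbounded game at every width except one. For quantifiers of width one, any fixed number of rounds takes near-linear time. This is the regime of the tabularization method of [10].

**Limitations.** **1. Width one.** For the unbounded game in dimension one, a gap between $\Omega(s)$ and $\tilde O(s^{3/2})$ remains. Our upper bound is near-linear only when the degrees are small.

**2. Oracle access.** The lower bound concerns algorithms that work for all quantifiers. A particular quantifier can be easier than its width suggests, as Example 3 shows.

**3. Implementation.** We have run no experiments and have not optimized the logarithmic factors.

The main open question is whether the stable labeling can be computed in near-linear time for every set of quantifiers of width one. We do not know this even for $\{\exists,\mathrm{Maj}\}$.

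## A Proof of Proposition 2

We use induction on finite $d$. For $d=0$, each condition says that $\ell(w)\neq\ell(w')$. Assume the equivalence for $d$ and consider $d+1$.

$3\Rightarrow2$. If $c_d(w)\neq c_d(w')$, the induction hypothesis applies. Otherwise some $Q$ and some test for $c_d$ distinguish $w$ from $w'$. By the induction hypothesis and finiteness of $V$, every union of $c_d$-classes is defined in $\mathfrak M$ by a formula of depth at most $d$. If $\varphi_1,\dots,\varphi_k$ define the sets selected by the test, then $\langle Q\rangle(\varphi_1,\dots,\varphi_k)$ separates $w$ and $w'$.

$2\Rightarrow1$. Either a proposition symbol or a formula $\langle Q\rangle(\varphi_1,\dots,\varphi_k)$ of depth at most $d+1$ separates the nodes. In the first case Player 1 wins at once. In the second, Player 1 plays $Q$ and the truth sets of the $\varphi_i$. Every reply is a pair separated by some $\varphi_i$, so the induction hypothesis applies.

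$1\Rightarrow3$. Suppose that $c_{d+1}(w)=c_{d+1}(w')$. Then $\ell(w)=\ell(w')$, and in every legal move of Player 1 some $X_i$ fails to be a union of $c_d$-classes. Player 2 picks $u\in X_i$ and $u'\notin X_i$ with $c_d(u)=c_d(u')$, and wins by the induction hypothesis.

For $d=\infty$, the implications $3\Rightarrow2\Rightarrow1$ follow from the finite case. The argument for $1\Rightarrow3$ lets Player 2 keep the two $c_\infty$-labels equal forever. ∎

## B Proof of Theorem 4

We first develop the data structure for Step 2, and then prove the three parts in order.

### B.1 Shifted partitions

We use the following theorem of Mehlhorn, Sundar and Uhrig [15], in the form stated in [1, Theorem 5]. A family of strings over an ordered alphabet can be maintained deterministically under creation of one-letter strings, non-destructive concatenation and splitting, and equality tests. Any $X$ operations that produce strings of total length $Y$ take time $O(X\operatorname{polylog}(XY))$.

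The next lemma is essentially the technique of [1, Section 4], with deletions added.

**Lemma 6.** *An initially empty set $S$ of word-sized integers can be maintained deterministically under insertions, deletions, and queries that list $S\mathbin\triangle(S+t)$ for a given integer $t$. The total time is $\tilde O(X)$, where $X$ is the number of operations plus the total length of the output.*

*Proof.* Store the elements $a_1<\dots<a_m$ of $S$ in a balanced search tree supporting rank and select. Store the string of gaps $a_{i+1}-a_i$ in the structure above. An update takes a constant number of string operations. Binary search finds the longest common prefix of two suffixes of the gap string with $O(\log(m+2))$ string operations.

For a query, merge the sorted lists $(a_i)$ and $(a_j+t)$ using two pointers. If the current entries differ, output the smaller one and advance its pointer. If they agree, find the length $z$ of the longest common prefix of the gap suffixes starting at $i$ and $j$, and advance both pointers by $z+1$. The skipped entries occur in both lists. When one list ends, output the rest of the other.

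After a jump, either a list has ended or the current entries differ. Hence the number of jumps exceeds the output length by at most one. ∎

Let $\Omega:=\{1,2\}\times\mathbb Z$, ordered lexicographically. A **shift** $t=(t^1,t^2)\in\mathbb Z^2$ acts on $\Omega$ by $(i,x)+t:=(i,x+t^i)$. This action preserves the order. It extends componentwise to pairs, sets and partitions.

Fix $M\ge1$. A partition $\Pi$ of $\Omega$ is **admissible** if one of its classes, the **background**, contains all but at most $M$ points. The remaining points form the **support** of $\Pi$. Writing $[p]_\Pi$ for the class of $p$, define
$$\Psi(\Pi):=\sum_{p\text{ in the support of }\Pi}\log_2\frac{2M}{|[p]_\Pi|}.$$
Every summand is at least $1$, and $0\le\Psi(\Pi)\le M\log_2(2M)$.

A **link** of $\Pi$ is a pair $(p,p')$ such that $p<p'$ are consecutive elements of a finite class. Let $F(\Pi)$ consist of all links and of the **loops** $(p,p)$ for $p$ in the support. Since shifts are order-preserving bijections,
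$$\Psi(\Pi-t)=\Psi(\Pi)\qquad\text{and}\qquad F(\Pi-t)=F(\Pi)-t.\tag{1}$$

**Lemma 7.** *Let $\Pi$ and $\Pi'$ be admissible, let $\Pi'$ refine $\Pi$, and put $g:=\Psi(\Pi')-\Psi(\Pi)$. Choose a largest $\Pi'$-class inside each $\Pi$-class, and call the points outside the chosen classes* moved*. Then at most $g$ points are moved, and $|F(\Pi)\mathbin\triangle F(\Pi')|\le6g$.*

*Proof.* The background of $\Pi'$ lies inside that of $\Pi$ and is the class chosen there. No summand of $\Psi$ decreases or disappears in passing to $\Pi'$. A point moved out of the background contributes a new summand, which is at least $1$. A point moved out of a finite class ends in a class of at most half the size, so its summand grows by at least $1$. This proves the first claim.

Now transform $\Pi$ into $\Pi'$ by transferring the moved points to their new classes one at a time. Removing a point from a finite class changes at most three links, and removing it from the background adds one loop. Inserting it into its new class changes at most three links. Each transfer therefore changes at most six elements of $F$. ∎

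**Lemma 8.** *Let $L\geq1$, and let $f\colon\Omega\to\mathbb N\cup\{*\}$ be given by a table of words, with $f(i,x)=*$ exactly when $|x|>L$. Let $T_1,\dots,T_q$ be sets of shifts, each of bounded size and containing the zero shift, such that*
$$\sum_{j=1}^q\max_{t\in T_j}\|t\|_\infty\le L.$$
*Write $p\equiv_jp'$ if*
$$f(p+t_1+\dots+t_j)=f(p'+t_1+\dots+t_j)\quad\text{for all }t_1\in T_1,\dots,t_j\in T_j.$$
*After deterministic preprocessing in time $\tilde O(L+q)$, any query "$p\equiv_jp'$?" with $0\le j\le q$ can be answered in logarithmic time.*

*Proof.* Let $\Pi_j$ be the partition given by $\equiv_j$. All points $(i,x)$ with $|x|>2L$ are $\equiv_j$-equivalent, since they only reach the value $*$. Hence every $\Pi_j$ is admissible for $M:=2(4L+1)$. By definition,
$$p\equiv_jp'\iff p+t\equiv_{j-1}p'+t\ \text{ for all }t\in T_j.\tag{2}$$
Thus $\Pi_j$ refines $\Pi_{j-1}-t$ for each $t\in T_j$, and in particular it refines $\Pi_{j-1}$.

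Put $g_j:=\Psi(\Pi_j)-\Psi(\Pi_{j-1})$ and $F:=F(\Pi_{j-1})$. By (1) and two applications of Lemma 7, each $t\in T_j$ satisfies
$$|F\mathbin\triangle(F-t)|\le|F\mathbin\triangle F(\Pi_j)|+|F(\Pi_j)\mathbin\triangle F(\Pi_{j-1}-t)|\le12g_j.\tag{3}$$

**Representation.** Each class has a name, and each point with $|x|\le2L$ stores the name of its class. Each finite class is kept in a balanced search tree supporting rank queries.

We keep $F$ in three instances of Lemma 6, one for each of $(i,i')=(1,1),(1,2),(2,2)$. The pair $((i,x),(i',x'))$ is stored in the corresponding instance as $(6L+1)x+x'$. This code is injective for coordinates in $[-3L,3L]$, which covers both $F$ and $F-t$. Within one instance, a shift adds the same integer to all codes. Setting up these structures for $\Pi_0$ takes time $\tilde O(L)$.

**Finding $\Pi_j$.** List $F\mathbin\triangle(F-t)$ for each $t\in T_j$. By (3), these lists have total length $O(g_j)$. Define the *key* of a point $p$ to be the tuple of names of the $\Pi_{j-1}$-classes of the points $p+t$, for $t\in T_j$. By (2), two points are $\equiv_j$-equivalent exactly when their keys agree.

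A background point $p$ enters the support exactly when some $p+t$ lies in the old support. This is equivalent to $(p,p)\in(F-t)\setminus F$. All such points appear in our lists, and we group them by key.

Call a link *broken* if it lies in $F\setminus(F-t)$ for some $t\in T_j$. All broken links appear in our lists. If a link $(p,p')$ is not broken, then $(p+t,p'+t)$ is a link for every $t\in T_j$, so $p$ and $p'$ have the same key. A finite class without broken links therefore does not split, and we do not visit it.

A finite class with $z\ge1$ broken links is cut by them into $z+1$ intervals, each with a constant key. We compute one key per interval, and obtain the lengths of the intervals by rank queries. Sorting the intervals by key gives the new subclasses and their sizes in time $\tilde O(z)$.

**Updating.** After all keys have been computed, a largest subclass of each class keeps its name. The other subclasses get fresh names. We enumerate their points and transfer them one at a time, updating the trees and $F$. By Lemma 7 there are at most $g_j$ transfers, each using a constant number of operations. A transferred point appends $j$ and its new name to a history list.

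The total time is
$$\tilde O\Bigl(L+\sum_{j=1}^q(1+g_j)\Bigr)\subseteq\tilde O\bigl(L+q+M\log_2(2M)\bigr)=\tilde O(L+q).$$
To answer a query, find the names of $p$ and $p'$ at time $j$ by binary search in their histories. Points with $|x|>2L$ always carry the name of the background. ∎

### B.2 One round

**Lemma 9.** *Given a labeling and nodes $u,v$, one can decide whether $W_u=W_v$, and otherwise find their first witness, in deterministic time $\tilde O((\delta(u)+\delta(v))^r)$.*

*Proof.* Let $b:=\delta(u)+\delta(v)$, and let $\Lambda\ge1$ be an integer bounding the absolute values of all coordinates of $\lambda$. Put $\beta:=2\Lambda b+1$ and $L:=(\beta^r-1)/2=O(b^r)$. The additive map
$$\operatorname{enc}(x):=\sum_{i=1}^rx_i\beta^{i-1}$$
sends the integer box $[-\Lambda b,\Lambda b]^r$ bijectively onto $[-L,L]$. For $x$ in this box, define
$$f(1,\operatorname{enc}(x)):=\pi(|N(u)|,x),\qquad f(2,\operatorname{enc}(x)):=\pi(|N(v)|,x),$$
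and let $f$ be $*$ elsewhere.

Let $\gamma_1<\dots<\gamma_q$ be the labels occurring in $N(u)\cup N(v)$, so that $q\le b$. Let $T_j$ consist of the shifts
$$t_j(\varepsilon):=\operatorname{enc}(\lambda(\varepsilon))\cdot\bigl(m_u(\gamma_j),m_v(\gamma_j)\bigr),\qquad\varepsilon\in\{0,1\}^k.$$
The zero pattern gives the zero shift. Moreover $|\operatorname{enc}(\lambda(\varepsilon))|\le L/b$ and $\sum_j(m_u(\gamma_j)+m_v(\gamma_j))\le b$. Hence Lemma 8 applies.

Let $o_1:=(1,0)$ and $o_2:=(2,0)$ be the two origins in $\Omega$. For every test $\alpha$,
$$W_u(\alpha)=f\Bigl(o_1+\sum_jt_j(\alpha(\gamma_j))\Bigr),\qquad W_v(\alpha)=f\Bigl(o_2+\sum_jt_j(\alpha(\gamma_j))\Bigr).$$
Thus $W_u=W_v$ if and only if $o_1\equiv_qo_2$.

If this fails, start with $(p,p'):=(o_1,o_2)$ and let $j$ run from $q$ down to $1$, maintaining $p\not\equiv_jp'$. By (2), there is a least pattern $\varepsilon$ with $p+t_j(\varepsilon)\not\equiv_{j-1}p'+t_j(\varepsilon)$. Put $\alpha(\gamma_j):=\varepsilon$ and shift both points by $t_j(\varepsilon)$. Each choice is the least one that can still be completed to a witness. Extending $\alpha$ by zero therefore gives the first witness. ∎

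**Lemma 10.** *Any set $X$ of nodes can be sorted by profile, and grouped by equality of profiles, in deterministic time $\tilde O(\sum_{v\in X}\delta(v)^r)$.*

*Proof.* Keep one representative of each profile seen so far in a balanced search tree, ordered lexicographically. Process the nodes in order of non-decreasing $\delta$. A node $v$ is compared with $O(\log s)$ earlier nodes, and by Lemma 9 each comparison costs $\tilde O(\delta(v)^r)$. Rebalancing needs no comparisons of profiles. ∎

Applying Lemma 10 to every class computes one round within the bound of part 1. The next lemma supplies the formulas.

**Lemma 11.** *Let $\mathcal Q$ be finite and let $\pi$ return the membership bits. Suppose that each class $c_d^{-1}(\gamma)$ is defined in $\mathfrak M$ by a given formula $\chi_\gamma$ of depth at most $d$. Then formulas of depth at most $d+1$ defining the $c_{d+1}$-classes can be built, with shared subformulas, in time $\tilde O(\sum_v\delta(v)^r)$.*

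*Proof.* Reading each value of $\pi$ from its most significant bit, we view a profile as a binary word whose positions are pairs $(\alpha,Q)$. Fix a $c_d$-class, and let $u_1,\dots,u_g$ represent its $c_{d+1}$-subclasses in increasing order of profile.

For $j<g$, Lemma 9 gives the first position $(\alpha_j,Q_j)$ at which the words of $u_j$ and $u_{j+1}$ differ. Put
$$\eta_j:=\langle Q_j\rangle\Bigl(\bigvee_{\alpha_j(\gamma)_1=1}\chi_\gamma,\ \dots,\ \bigvee_{\alpha_j(\gamma)_k=1}\chi_\gamma\Bigr),$$
where an empty disjunction is $\bot$. This formula holds at a node exactly when its word has a $1$ at that position. It needs $O(\delta(u_j)+\delta(u_{j+1}))$ new symbols.

We maintain a division of $\{1,\dots,g\}$ into intervals, each with a formula defining the union of its subclasses. Initially there is one interval, with the given formula of the class. Process the indices $j<g$ in non-decreasing order of their positions. When $j$ is processed, let $[a,b]$ be the interval containing $j$ and $j+1$, and let $\psi$ be its formula.

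No index in $[a,b)$ has an earlier position than $j$. Hence the words of $u_a,\dots,u_b$ agree before $(\alpha_j,Q_j)$. Since they are sorted, their bits at this position are non-decreasing, and the bit changes between $u_j$ and $u_{j+1}$. We may therefore cut the interval into $[a,j]$ and $[j+1,b]$, with the formulas $\psi\land\neg\eta_j$ and $\psi\land\eta_j$. At the end, all intervals are singletons.

Two positions can be compared in time linear in the shorter of their lists, kept in decreasing order of label. Inserting the positions into a search tree in order of length thus sorts them in time $\tilde O(\sum_j\delta(u_j))$. After the initial sorting, each $u_j$ takes part in at most two calls to Lemma 9. Summing over all classes gives the bound. ∎

Conjunctions of literals define the $c_0$-classes. We iterate Lemma 11 until $w$ and $w'$ first receive different labels, and output the formula of the class of $w$. Its depth is least possible by Proposition 2. This proves part 1.

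### B.3 The stable labeling

Call a labeling $c$ **sound** if $c$ refines $\ell$ and $c_\infty$ refines $c$. The labeling $c_0$ is sound. Below, profiles always refer to the current labeling.

**Lemma 12.** *Let $c$ be sound.*

1. *Splitting classes of $c$ without separating any nodes $u\approx_cv$ gives a sound labeling.*
2. *If the profile is constant on every class of $c$, then $c$ and $c_\infty$ have the same classes.*

*Proof.* If one labeling refines another, then each tuple of sets selected by a test for the coarser labeling is also selected by a test for the finer one. Hence the map $c\mapsto{\approx_c}$ preserves refinement.

The classes of $c_\infty$ are those of $\approx_{c_\infty}$, which therefore refines $\approx_c$. This proves the first claim. In the second claim, $c$ has the same classes as $\approx_c$. Induction on $d$ then shows that $c$ refines every $c_d$. ∎

Fix a linear order $\prec$ on $V$ along which $\delta$ is non-decreasing. The **leader** of a class is its $\prec$-least node. As classes are only ever split, a leader remains a leader. Thus each node becomes a leader at most once.

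**Lemma 13.** *If $r\ge2$, the classes of $c_\infty$ are computable in time $\tilde O(s^2\Delta^{r-2})$.*

*Proof.* Starting from $c_0$, we make repeated passes through the nodes in the order $\prec$, comparing each node with its leader by Lemma 9. If a pass finds no difference, we stop.

Otherwise the pass ends at the first node $v$ whose profile differs from that of its leader $u$. Let $\alpha$ be their first witness. We split their class into the nodes $x$ with $W_x(\alpha)=W_u(\alpha)$ and the remaining nodes. This takes time $O(s)$, and the algorithm is correct by Lemma 12.

All nodes of the class that precede $v$ have the profile of $u$. Hence $v$ becomes the leader of the second part, and each node ends at most one pass. In particular, the splits cost $O(ns)$ in total.

A node $x$ is scanned only in the final pass and in passes that end at some $v\succeq x$. There are at most $s/\delta(x)$ such nodes $v$. Since the leader of $x$ does not come after $x$, each scan of $x$ costs $\tilde O(\delta(x)^r)$. All scans together cost
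$$\tilde O\Bigl(\sum_x\Bigl(1+\frac s{\delta(x)}\Bigr)\delta(x)^r\Bigr)=\tilde O\Bigl(s\sum_x\delta(x)^{r-1}\Bigr)\subseteq\tilde O(s^2\Delta^{r-2}).\qquad∎$$

For $r=1$ we use the clean and dirty nodes of [11], but only at low degrees. A node of high degree can be equivalent to one of low degree, so it must be placed correctly whenever their class splits. We do this without reading its neighbourhood.

**Lemma 14.** *If $r=1$, the classes of $c_\infty$ are computable in time $\tilde O(s\theta)$, where $\theta:=\min\{\Delta,\lceil\sqrt s\rceil\}$.*

*Proof.* Call $v$ *light* if $\delta(v)\le\theta$ and *heavy* otherwise. There are at most $\theta$ heavy nodes: there are none if $\theta=\Delta$, and otherwise at most $s/\theta\le\theta$.

Each light node is marked *clean* or *dirty*. We start from $c_0$ with all light nodes dirty, and maintain the following invariant:

> The labeling is sound, and clean nodes in the same class have the same profile.

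For each class we keep its clean, dirty and heavy nodes in three search trees ordered by $\prec$. We also keep a list of the classes that contain dirty nodes. For each heavy node $z$, a search tree stores the non-zero counters $m_z(\gamma)$.

**Relabeling.** Whenever a class is split, a largest part keeps its label and the other parts get unused labels. For each relabeled node, we mark its light in-neighbours dirty and update the counters of its heavy in-neighbours. A node that stays clean keeps its multiplicities, and hence its profile.

Each node is relabeled at most $\log_2n$ times. Relabeling therefore costs $\tilde O(s)$ in total, and nodes are marked dirty $\tilde O(s)$ times in total.

**Local step.** If some class $B$ contains a dirty node, we apply Lemma 10 to its dirty nodes together with its least clean node, if there is one. By the invariant, this determines how all light nodes of $B$ are grouped by profile. Let $u_1\prec\dots\prec u_g$ be the least nodes of the groups. If $g=1$, we mark the dirty nodes of $B$ clean and end the step.

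If $g\ge2$, we assign each heavy node $z\in B$ to a group as follows.

1. Start with the candidate $u:=u_1$.
2. For $j=2,\dots,g$, compute the first witness $\alpha$ of $u$ and $u_j$. If $W_z(\alpha)=W_{u_j}(\alpha)$, put $u:=u_j$.
3. Add $z$ to the group of the final candidate.

We then mark the dirty nodes of $B$ clean, split $B$ into the $g$ groups, and relabel. The previously clean nodes are enumerated only if their group is relabeled.

The final candidate depends on $z$ only through $W_z$. If $W_z=W_{u_i}$, then $u_i$ is the candidate initially (for $i=1$) or becomes the candidate at $j=i$. It is never replaced, because each later witness satisfies $W_z(\alpha)=W_{u_i}(\alpha)\ne W_{u_j}(\alpha)$. Hence nodes of $B$ with equal profiles end in the same group, and the labeling stays sound by Lemma 12. The light nodes of each group had equal profiles before relabeling, so the rest of the invariant is preserved as well.

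**Global step.** If there is no dirty node, we compute a full round by Lemma 10, split the classes accordingly, and relabel. This preserves the invariant. If no class splits, we stop, and the result is correct by Lemma 12.

**Running time.** In a local step, sorting costs $\tilde O(\theta)$ for each dirty node of $B$. All these nodes are then marked clean. Sorting in local steps thus costs $\tilde O(s\theta)$ in total.

Consider iteration $j$ of the assignment of a heavy node $z$. The candidate precedes $u_j$, so Lemma 9 finds $\alpha$ in time $\tilde O(\delta(u_j))$. This test has at most $2\delta(u_j)$ non-zero entries, so the counters of $z$ give $W_z(\alpha)$ within the same bound. Light nodes precede heavy ones, so each of $u_2,\dots,u_g$ becomes a leader for the first time in this step. Over the whole run, one heavy node therefore costs $\tilde O(\sum_v\delta(v))=\tilde O(s)$. All heavy nodes together cost $\tilde O(s\theta)$.

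Finally, at the start of a global step the light nodes of each class have the same profile. If the class splits, its light nodes, if any, stay with its old leader. Each other part consists of heavy nodes, so some heavy node becomes a leader for the first time. There are thus at most $\theta+1$ global steps, each of cost $\tilde O(s)$. ∎

Lemmas 13 and 14 prove part 2.

### B.4 The lower bound

Choose distinct non-zero patterns $\varepsilon^{(1)},\dots,\varepsilon^{(r)}$ with $\varepsilon^{(1)}=(1,0,\dots,0)$. Let $\lambda$ send $\varepsilon^{(i)}$ to the unit vector $e_i$, and all other patterns to $0$. For $r=2^k-1$ this is the standard map.

For $b\ge2$, let $\mathfrak M_b$ have the nodes $a_1,\dots,a_b,w,w'$, with no proposition symbol true anywhere. Its edges are $a_{i+1}\to a_i$ for $i<b$, and $w\to a_i$ for all $i$. The node $w'$ is isolated, and $s=3b+1$.

Let $I$ be the set of vectors in $\mathbb N^r$ with coordinate sum at most $b$. Define
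$$Q_*:=\{A\mid|A|=1,\ \lambda(A)=e_1\},\qquad Q_x:=Q_*\cup\{A\mid|A|=b,\ \lambda(A)=x\}\quad(x\in I).$$
The set $\{Q_*\}$ is presented by the indicator function $\pi_*$ of $\{(1,e_1)\}$. The set $\{Q_x\}$ is presented by the function $\pi_x$ that differs from $\pi_*$ only in taking the value $1$ at $(b,x)$.

**Lemma 15.** *In $\mathfrak M_b$ we have $c_\infty(w)=c_\infty(w')$ for $\mathcal Q=\{Q_*\}$, and $c_\infty(w)\ne c_\infty(w')$ for $\mathcal Q=\{Q_x\}$, for every $x\in I$.*

*Proof.* Neither $w$ nor $w'$ has exactly one out-neighbour. Hence both falsify every formula beginning with $\langle Q_*\rangle$, and no formula separates them.

Now consider $Q_x$. The nodes $a_i$ have at most one out-neighbour, so at these nodes $\langle Q_x\rangle(\varphi,\bot,\dots,\bot)$ says that some out-neighbour satisfies $\varphi$. Applying this operator $j$ times to $\neg\bot$ gives a formula that holds at $a_i$ exactly when $j<i$. The nodes $a_i$ thus have pairwise distinct stable labels.

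A test for $c_\infty$ can therefore assign arbitrary patterns to them. In particular, some test $\alpha$ has $\lambda(N_\alpha(w))=x$. Then $N_\alpha(w)\in Q_x$, whereas the empty structure $N_\alpha(w')$ is not in $Q_x$. ∎

Run an algorithm with error at most $1/3$ on $\mathfrak M_b$, once with the oracle $\pi_*$ and once with $\pi_x$, using the same random bits. The runs coincide unless the first one queries $(b,x)$. By Lemma 15, their acceptance probabilities differ by at least $1/3$. Hence the run with $\pi_*$ queries $(b,x)$ with probability at least $1/3$, for each $x\in I$. Its expected number of queries is at least
$$\frac{|I|}3=\frac13\binom{b+r}{r}=\Omega(s^r).$$

For a single round, give $a_1,\dots,a_b$ distinct labels and give $w$ and $w'$ one further common label. The round keeps $w$ and $w'$ together under $Q_*$ and separates them under every $Q_x$, so the same argument applies. This proves part 3 and completes the proof of Theorem 4. ∎

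## C Finite-Variable Logics

We prove Theorem 5 by a reduction to Theorem 4.

For each of the two structures, create a *tuple node* for every $h$-tuple, labeled by the atomic formulas that the tuple satisfies. For every $i\le h$, also create a *line node* for every $h$-tuple with its $i$th entry erased, labeled by a new symbol $p_i$. A tuple points to its $h$ lines, and a line points to all tuples that complete it. Tuple nodes thus have exactly $h$ out-neighbours, and line nodes have more than $h$. The resulting Kripke model has $s=O(n^h)$ and $\Delta\le n+1$.

Let $\mathcal Q'$ consist of the quantifiers
$$Q^+:=\{(D,P)\in Q\mid|D|>h\}\qquad(Q\in\mathcal Q),$$
together with
$$\mathrm{Big}:=\{(D,P)\mid|D|>h\},\qquad\exists_h:=\{(D,P)\mid|D|=h,\ P\neq\varnothing\}.$$
This set has a presentation $\pi'$ of dimension one: put $\pi'(a,x):=\pi(a,x)+2$ if $a>h$, put $\pi'(a,x):=1$ if $a=h$ and $x>0$, and put $\pi'(a,x):=0$ otherwise.

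Recursively replacing $Qx_i\,\varphi$ by $\langle\exists_h\rangle(p_i\land\langle Q^+\rangle\varphi)$ turns a formula of quantifier depth $d$ into a $\mathrm{PL}(\mathcal Q')$-formula of modal depth $2d$ that holds at the same tuples.

For the converse, we prove two claims by simultaneous induction on modal formulas.

- At tuple nodes, a formula of modal depth at most $2d+1$ is equivalent to an $\mathrm{FO}^h(\mathcal Q)$-formula of quantifier depth at most $d$.
- At lines labeled $p_i$, a formula of modal depth at most $2d$ is equivalent to an $\mathrm{FO}^h(\mathcal Q)$-formula of quantifier depth at most $d$ whose truth does not depend on $x_i$.

Proposition symbols and connectives are immediate. At a tuple, $\langle\exists_h\rangle\psi$ becomes the disjunction of the $h$ line translations of $\psi$, and the other modalities are false. At a line labeled $p_i$, the formula $\langle Q^+\rangle\psi$ becomes $Qx_i$ applied to the tuple translation of $\psi$. There $\langle\mathrm{Big}\rangle\psi$ is true and $\langle\exists_h\rangle\psi$ is false.

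By Proposition 2, two tuples are therefore equivalent up to quantifier depth $d$ exactly when $2d$ rounds of $\mathcal Q'$-WL give them the same label. They are equivalent at every depth exactly when their stable labels agree. Theorem 4 gives the bounds $\tilde O(ds)=\tilde O(dn^h)$ and $\tilde O(s\Delta)=\tilde O(n^{h+1})$. ∎
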